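# Lower Bounds for Perturbed Pessimistic Bilevel Problems with Arbitrarily Smooth, Jointly Convex Lower Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perturbed pessimistic bilevel problem PBP$\epsilon$, the leader guards against every $\epsilon$-optimal reply of the follower. We fix $\epsilon$ and ask whether smoother data make this problem easier. The lower level is jointly convex, the upper level is strongly concave in the follower's variable, the inner solutions are interior, and derivatives are bounded up to an arbitrary order $k\ge3$.

We prove that the dimension-free query complexity of finding a $\sigma$-stationary point is $\Theta(\sigma^{-2})$ for every $k$, for randomized algorithms that receive exact inner solutions and derivatives of all orders. For a fixed number of leader variables, we also show that the leader's objective can approximate any function with Lipschitz gradient, after a fixed affine normalization. For error $\delta$, $O(\log\log(1/\delta))$ follower variables suffice, and this number is optimal up to a factor $\log\log\log(1/\delta)$. The examples do not satisfy the uniform slack assumption of Huo, Liu and Su, which we show makes the lower level constraint inactive.

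## 1 Introduction

Hyperparameter selection, meta learning and adversarial training can all be modelled as games between a leader and a follower. The leader picks $x\in\mathcal X\subset\mathbb R^n$. The follower replies with a point $y$ of $\mathcal S(x):=\arg\min_{y\in\mathcal Y}f(x,y)$, where $\mathcal Y\subset\mathbb R^m$, and the leader pays $F(x,y)$. When several replies are possible, an optimistic leader counts on the best one and a pessimistic leader prepares for the worst.

The pessimistic problem often has no minimizer. A standard remedy [2] is the perturbed problem PBP$\epsilon$,
$$
\min_{x\in\mathcal X}\varphi_\epsilon(x),\qquad \varphi_\epsilon(x):=\max\{F(x,y): y\in\mathcal Y,\ f(x,y)\le f^*(x)+\epsilon\},\tag{1}
$$
where $f^*(x):=\min_{y\in\mathcal Y}f(x,y)$.

Huo, Liu and Su [1] study (1) with $f$ jointly convex and $F(x,\cdot)$ strongly concave. Their method PVFIM solves each of its barrier subproblems to accuracy $\sigma$ in $O(\sigma^{-2})$ outer iterations [1, Theorem 3]. They also assume Lipschitz continuity of second derivatives of $f$, and an assumption of this kind usually permits a faster rate.

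In single-level minimization, bounded derivatives up to order $k$ reduce the optimal complexity to $\sigma^{-k/(k-1)}$ [3, 4]. With a strongly convex lower level, extra smoothness also gives faster rates and allows saddle points to be escaped [5, 6]. Without strong convexity, the unperturbed problem can be intractable [7, 8], and recent methods rely on further regularity conditions [9, 10]. These results do not determine what smoothness is worth in (1).

The question is related to the regularity of $f^*$. Kiselman [11] showed that the marginal function of a smooth convex function of two variables is twice differentiable but need not be $C^2$. Sedykh [12] showed that twice differentiability can fail in higher dimension. Ancona [13] studied which functions of one variable are marginal functions of $C^2$ data. Complexity bounds need quantitative examples, in which the derivative bounds stay fixed as the accuracy increases.

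We prove the following under the assumptions of Section 2.1, with $\epsilon$ fixed and $k\ge3$ arbitrary.

1. Finding a $\sigma$-stationary point of $\varphi_\epsilon$ has dimension-free complexity $\Theta(\sigma^{-2})$, with exact inner solutions and derivatives of all orders (Theorem 1). The best earlier lower bound that we know for this class and oracle is $\Omega(\sigma^{-k/(k-1)})$, which comes from the single-level case [4].
2. For fixed $n$, $\varphi_\epsilon$ can approximate any suitably normalized function with Lipschitz gradient. Error $\delta$ is achieved with $m=O(\log\log(1/\delta))$, and in the worst case it requires $m=\Omega(\log\log(1/\delta)/\log\log\log(1/\delta))$ (Theorems 2 and 3).
3. For fixed $n$, finding a point that is optimal up to $\gamma r^2$ within distance $r$ takes $\Omega(\gamma^{-n/2})$ queries, however small $r$ is (Theorem 4).

Section 2 fixes the setting, Section 3 describes the examples, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

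**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $D^j$ for the $j$th derivative. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. The letters $C$ and $c$ denote positive constants whose dependence is specified in each proof.

## 2 Preliminaries

### 2.1 Problem Setting

Fix $\epsilon\in(0,1]$. For $k\ge3$ and $\Lambda\ge1$, let $\mathcal P(k,\Lambda)$ be the class of instances of (1), in all dimensions, that satisfy the following assumptions.

**Assumption 1.** $\mathcal X$ and $\mathcal Y$ are closed Euclidean balls centred at $0$, with radii in $[1,\Lambda]$.

**Assumption 2.** On a convex neighbourhood of $\mathcal X\times\mathcal Y$, the functions $F,f$ are $C^\infty$, $f$ is jointly convex, and $F(x,\cdot)$ is $1$-strongly concave. On $\mathcal X\times\mathcal Y$, their derivatives of orders $1,\dots,k$ have norm at most $\Lambda$.

**Assumption 3.** For every $x\in\mathcal X$, the set $\mathcal S(x)$ and the maximizer $y(x)$ in (1) are at distance at least $1$ from the boundary of $\mathcal Y$. Moreover, $y-\Lambda^{-1}\nabla_yf(x,y)\in\mathcal Y$ for all $y\in\mathcal Y$.

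These imply Assumptions 1, 2, 3 and 6 of [1]. They also give the leader's objective the following regularity.

**Proposition 1.** On $\mathcal P(k,\Lambda)$, the functions $h=f^*$ and $h=\varphi_\epsilon$ are differentiable, and
$$|h(x')-h(x)-\langle\nabla h(x),x'-x\rangle|\le C\|x'-x\|^2\qquad(x,x'\in\mathcal X),$$
where $C$ depends only on $\Lambda$ and $\epsilon$.

We do not impose Assumption 7 of [1]. Let $f_J(x)$ be the lower level value after $J$ gradient steps of size $1/\Lambda$. That assumption implies that, for some $c_0>0$ and all $x$, $J$ and $\tau\in(0,1)$, the function $F(x,y)+\tau\ln(f_J(x)+\epsilon-f(x,y))$ has a maximizer over $\mathcal Y$ with $f_J(x)+\epsilon-f(x,y)\ge c_0$.

**Proposition 2.** If an instance of $\mathcal P(k,\Lambda)$ satisfies Assumption 7 of [1], then $\varphi_\epsilon(x)=\max_{y\in\mathcal Y}F(x,y)$ on $\mathcal X$.

Under that assumption the follower has no effect on the objective, which then inherits higher smoothness from $F$ by the implicit function theorem.

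The Fritz John condition of [1] holds at every interior point of $\mathcal X$ [1, Proposition 7], so it cannot measure progress. We instead apply the stationarity gap of [1, Definition 3] to $\varphi_\epsilon$.

**Definition 1.** A point $x\in\mathcal X$ is *$\sigma$-stationary* if $\langle\nabla\varphi_\epsilon(x),x'-x\rangle\ge-\sigma$ for all $x'\in\mathcal X$. It is an *$(r,\gamma)$-local minimizer* if $\varphi_\epsilon(x)\le\varphi_\epsilon(x')+\gamma r^2$ for all $x'\in\mathcal X$ with $\|x'-x\|\le r$.

**Definition 2.** A *query* is a point $(x,y)\in\mathcal X\times\mathcal Y$. The answer consists of $\mathcal S(x)$, $y(x)$, and the values and all existing derivatives of $F,f$ at $(x,y)$ and of $f^*,\varphi_\epsilon$ at $x$. Algorithms may be adaptive and randomized.

One query therefore supplies exactly the quantities that the inner loops of a value function method try to approximate.

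### 2.2 Basic Tools

Fix an even convex $C^\infty$ function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1/4$, and put
$$\operatorname{smax}(a,b):=\tfrac12\big(a+b+\vartheta(a-b)\big).$$
This function is convex and is at least $\max(a,b)$, with equality when $|a-b|\ge1/4$. Its two partial derivatives are nonnegative and sum to $1$. It satisfies $\operatorname{smax}(a+t,b+t)=\operatorname{smax}(a,b)+t$.

Fix also a convex $C^\infty$ function $\omega$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\omega'=1$ on $[1,\infty)$.

We use the chain rule in the following form. Let $t\ge1\ge\eta>0$. If $\|D^jG\|\le t^j$ and $\|D^jH\|\le\eta s^j$ for $1\le j\le k$, then
$$\|D^j(G\circ H)\|\le C_k\,\eta\,(st)^j\qquad(1\le j\le k).\tag{2}$$

## 3 Constructions

### 3.1 From a Marginal Function to PBP$\epsilon$

**Lemma 1.** Let $\mathcal X$ be a centred ball of radius at least $1$, and let $R,K\ge1$. Let $\Psi$ be $C^\infty$ on $\mathbb R^n\times\{\|z\|<R+5\}$, with $\Psi+\frac K2\|x\|^2$ convex. Suppose that:

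- for each $x\in\mathcal X$, the minimum $v(x):=\min_z\Psi(x,z)$ is attained with $\|z\|\le R$;
- $\|D^j\Psi\|\le A_j$ on $\mathcal X\times\{\|z\|\le R+4\}$ for $0\le j\le k$.

Put $\kappa=1/(4\max\{1,A_0,A_1\})$, $y=(s,z)$ with $s\in\mathbb R$, $\mathcal Y=\{\|y\|\le R+4\}$, and
$$
F=-\tfrac12(s-2)^2-\tfrac12\|z\|^2,\qquad
f=\tfrac{\epsilon\kappa K}2\|x\|^2+\epsilon\operatorname{smax}(\kappa\Psi(x,z),s)+2\omega(\|y\|-R-2).
$$
This instance belongs to $\mathcal P(k,\Lambda)$, where $\Lambda$ depends only on $k,R,K$, the $A_j$ and the radius of $\mathcal X$. Moreover,
$$
f^*=\epsilon\kappa\big(\tfrac K2\|x\|^2+v\big),\qquad y(x)=(1+\kappa v(x),0),\qquad\varphi_\epsilon=-\tfrac12(1-\kappa v)^2,\tag{3}
$$
and $\mathcal S(x)$ is determined by $v(x)$ and $\arg\min\Psi(x,\cdot)$.

Since $|\kappa v|\le1/4$, the objective $\varphi_\epsilon$ is an increasing function of $v$ with slope at least $3\kappa/4$. It remains to design $\Psi$.

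### 3.2 A Chain Arranged on a Tree

The first example hides a chain of directions that must be discovered one at a time, as in [4]. The chain runs along a binary tree, and a finished subtree is summarized by a single coarser variable. This lets the function make its progress at a very fine scale while its derivatives stay bounded. Whitney's function that is nonconstant on a connected critical set [14] rests on a similar effect.

The nodes $u$ are the binary strings of length $d=|u|\le D$. The children of $u$ are $u0$ and $u1$, and the root is $\varnothing$. Put
$$R_d=2^{-d/2},\qquad\rho=R_D,\qquad h_d=\rho R_d,\qquad W_{D+1}=0,\qquad W_d=2W_{d+1}+2h_d.$$
Then $W_d=2R_d^2\sum_{j=d}^D2^{-(D-j)/2}\le7R_d^2$. Fix nondecreasing $C^\infty$ functions from $\mathbb R$ to $[0,1]$ as follows.

| function | equals $0$ on | equals $1$ on | has positive derivative on |
|---|---|---|---|
| $\alpha$ | $(-\infty,1/2]$ | $[5,\infty)$ | $[1,4]$ |
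| $\beta$ | $(-\infty,-12]$ | $[2,\infty)$ | $[-11,1]$ |
| $\theta$ | $(-\infty,1]$ | $[2,\infty)$ | (no requirement) |
| $\chi$ | $(-\infty,3]$ | $[4,\infty)$ | (no requirement) |

For real variables $(a_u)$, define from the leaves upward
$$
\begin{aligned}
P_u&=h_d\alpha(a_u)+\theta(a_u)(W_d-h_d)+(1-\theta(a_u))Q_u,\\
Q_u&=\begin{cases}h_d\beta(a_u),&d=D,\\ P_{u0}+\chi(a_{u0})\big[P_{u1}+\chi(a_{u1})h_d\beta(a_u)\big],&d<D.\end{cases}
\end{aligned}\tag{4}
$$
Write $P=P_\varnothing$. By induction, $0\le Q_u\le W_d-h_d$ and $0\le P_u\le W_d$, and both functions are nondecreasing in every variable.

Split $\mathbb R^n$ into $2D+1$ orthogonal blocks of dimension $N$. One block belongs to the root. At each depth $d\ge1$, one block belongs to the left children and one to the right children. Give each node $u$ a unit vector $e_u$ in its block.

For $z\in\mathbb R^n$ and a block $b$ of depth $d$, put $w_b=(d+1)R_dz_b$. Thus $\|w\|\le\frac32\|z\|$. Set $a_u(w)=\langle w,e_u\rangle/R_{|u|}$ and $U(w)=P(a(w))$. With $d$ always denoting the depth of $b$, define
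$$
\begin{aligned}
\Gamma(w)&=\sum_bR_d^2\,\omega\big(\|w_b\|/R_d-10\big)+20L\,\omega(\|z\|-20),\\
\Psi(x,z)&=\tfrac L2\|x-w\|^2-U(w)+\Gamma(w).
\end{aligned}\tag{5}
$$
The absolute constant $L$ is fixed in Lemma 2.

### 3.3 A Cascade of Circles

The second example writes $x$ as an angle on a circle, writes that angle on a faster circle, and continues in this way. Fine details in $x$ then become slowly varying functions of the follower's variables. Coding a point by many scales is familiar from Assouad's embedding [15]; here the coding must also preserve joint convexity. We use gluing by a smoothed maximum, which goes back to Richberg [16], and inf- and sup-convolutions as in Lasry and Lions [17].

Fix $n$, $k\ge3$ and a constant $C_0$. For a small $r_0>0$, put
$$\nu=\frac1{5k},\qquad\eta_\ell=r_{\ell-1}^\nu,\qquad r_\ell=\eta_\ell^3r_{\ell-1},\qquad\mu_\ell=r_\ell/\eta_\ell^2,\qquad e_\ell(x)=\big(e^{\mathrm ix_j/\mu_\ell}\big)_{j\le n}\in\mathbb C^n.$$
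Call $g_1,\dots,g_{D+1}\in C^\infty(\mathbb R^n)$ *admissible* if
$$
|g_1|\le2,\quad|g_{\ell+1}-g_\ell|\le r_\ell^2/2,\quad\|D^2g_\ell\|\le2,\quad\|D^jg_\ell\|\le C_0r_\ell^{2-j}\ \ (3\le j\le k).\tag{6}
$$

The variables $z_1,\dots,z_D\in\mathbb C^n$ range over $\|z_\ell\|<6$. Starting from $H_{D+1}=0$, we define $H_\ell(x,z_\ell,\dots,z_D)$ by downward recursion. Dropping the index $\ell$ from $r,\eta,\mu,e$, let
$$a=\eta^{-3}\|z_\ell/\eta-e(x)\|.$$
Where $a<5$, put
$$\zeta=x-\mathrm i\mu\operatorname{Log}\big(z_\ell\,\overline{e(x)}/\eta\big),\qquad x'=\operatorname{Re}\zeta,$$
with the product and the principal logarithm taken coordinatewise. Locally, $\zeta$ is a branch of $-\mathrm i\mu\log(z_\ell/\eta)$, so *it depends on $z_\ell$ alone*. With $E_\ell=g_{\ell+1}-g_\ell+H_{\ell+1}$, set
$$
\frac{H_\ell}{r^2}=\begin{cases}\operatorname{smax}\Big(\dfrac{\|\zeta-x\|^2}{2\eta^2r^2}+\dfrac{E_\ell(x',z_{>\ell})}{r^2},\ 20(a-3)\Big),&a<5,\\[2mm]20(a-3),&a\ge5.\end{cases}\tag{7}
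$$
Finally, let $V_\ell=g_\ell+H_\ell$. We will apply Lemma 1 to $V_1$.

## 4 Theoretical Results

### 4.1 Complexity of Stationarity

**Theorem 1.** There is an absolute constant $c>0$, and for each $k\ge3$ a constant $\Lambda_k$, with the following property. Let $\sigma\in(0,c]$. For every randomized algorithm that makes at most $c\sigma^{-2}$ queries, there is an instance in $\mathcal P(k,\Lambda_k)$ on which its output is $\sigma$-stationary with probability at most $1/4$. The instance has $n,m=O(\sigma^{-2}\log^2(1/\sigma))$, and all local minimizers of $\varphi_\epsilon$ are interior.

Conversely, for $\sigma\le1$, a deterministic algorithm finds a $\sigma$-stationary point of any instance in $\mathcal P(k,\Lambda)$ with $C(\Lambda,\epsilon)\sigma^{-2}$ queries.

The hard instances thus satisfy Assumption 4 of [1] as well. Once Assumption 7 is dropped, no order of smoothness improves on the exponent $2$ that appears in [1, Theorem 3].

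### 4.2 Which Objectives Can Occur

The next theorem is an approximate converse of Proposition 1. The constants $\Lambda$ and $c$ in it do not depend on $\delta$.

**Theorem 2.** For all $n\ge1$ and $k\ge3$ there are $\Lambda,c>0$ with the following property. Let $g:\mathbb R^n\to[-1,1]$ have a $1$-Lipschitz gradient, and let $0<\delta\le1/16$. Then some instance in $\mathcal P(k,\Lambda)$, with $\mathcal X$ the unit ball of $\mathbb R^n$, satisfies
$$\max_{\mathcal X}\big|\varphi_\epsilon+\tfrac12-cg\big|\le\delta,\qquad m\le5nk\ln\ln(1/\delta).$$

The number of follower variables must grow at almost this rate, already for $k=3$.

**Theorem 3.** There is a function $g_*:\mathbb R\to[-1,1]$ with $1$-Lipschitz derivative that has the following property. For all $\Lambda\ge1$ and $c>0$ there is $\delta_0=\delta_0(\Lambda,c,\epsilon)>0$ such that, whenever an instance in $\mathcal P(3,\Lambda)$ satisfies $|\varphi_\epsilon(x)+\frac12-cg_*(x_1)|\le\delta$ on the unit ball with $0<\delta\le\delta_0$, we have
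$$m\ge\frac{\ln\ln(1/\delta)}{2\ln\ln\ln(1/\delta)}.$$

In particular, no instance of the class represents this target exactly.

### 4.3 Complexity of Local Minimality

For a function with Lipschitz Hessian, second-order information decides approximate local minimality at interior points once $r$ is small compared with $\gamma$. In PBP$\epsilon$, shrinking $r$ does not remove the difficulty.

**Theorem 4.** For all $n\ge1$ and $k\ge3$ there are $\Lambda,c>0$ with the following property. Let $r\in(0,1]$ and $\gamma\in(0,c]$. Suppose a randomized algorithm finds an $(r,\gamma)$-local minimizer with probability at least $1/2$ on every instance of $\mathcal P(k,\Lambda)$ with $n$ leader variables. Then it needs at least $c\gamma^{-n/2}$ queries in the worst case.

For fixed $r$ the exponent is exact. By Proposition 1, querying a net of mesh $c(\Lambda,\epsilon)\sqrt\gamma\,r$ determines $\varphi_\epsilon$ on all of $\mathcal X$ to within $\gamma r^2/2$.

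## 5 Conclusion

Under Assumptions 1–3, the perturbed pessimistic objective has a Lipschitz gradient. Further smoothness of the data gives neither a better dimension-free rate for stationarity nor more regularity uniformly in the follower's dimension. We have kept $\epsilon$ fixed and have not determined the optimal dependence on it. The triple logarithmic gap between Theorems 2 and 3 also remains open.

## Appendix A. Proof of Propositions 1, 2 and Lemma 1

### A.1 Proof of Proposition 1

Constants depend on $\Lambda$ and $\epsilon$. Let $d=x'-x$ and $z\in\mathcal S(x)$. Since $\nabla_yf(x,z)=0$, joint convexity gives
$$f^*(x)+\langle\nabla_xf(x,z),d\rangle\le f^*(x')\le f(x',z).$$
This proves the claim for $f^*$, with $\nabla f^*(x)=\nabla_xf(x,z)$.

Put $q=f-f^*-\epsilon$ and $y=y(x)$. As $z$ is a Slater point, there is $\lambda=\lambda(x)\ge0$ such that $\lambda q(x,y)=0$ and $y$ maximizes $\mathcal L(x,\cdot)$ over $\mathcal Y$, where $\mathcal L=F-\lambda q$. Comparing with $z$ gives $\lambda\epsilon\le F(x,y)-F(x,z)\le2\Lambda^2$. Since $y$ is interior, $\nabla_y\mathcal L(x,y)=0$. Let $p=\nabla_x\mathcal L(x,y)$.

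If $y'$ is feasible at $x'$, strong concavity gives
$$F(x',y')\le\mathcal L(x',y')\le\mathcal L(x',y)+\tfrac12\|\nabla_y\mathcal L(x',y)\|^2\le\varphi_\epsilon(x)+\langle p,d\rangle+C\|d\|^2.$$

For the reverse bound we may assume that $d$ is small, because $p$ and the oscillation of $F$ are bounded. If $\lambda=0$ and $q(x',y)\le0$, take $y'=y$. Otherwise $|q(x',y)|\le C\|d\|\le\epsilon/2$. Since $\min q(x',\cdot)=-\epsilon$, convexity then gives $\|\nabla_yq(x',y)\|\ge\epsilon/(4\Lambda)$. Moving along this gradient or its negative, we find $y'\in\mathcal Y$ with $q(x',y')=0$ and $\|y'-y\|\le C\|d\|$.

In both cases $y'$ is feasible at $x'$, and
$$F(x',y')=\mathcal L(x',y')\ge\varphi_\epsilon(x)+\langle p,d\rangle-C\|d\|^2.$$
The claim follows with $\nabla\varphi_\epsilon(x)=p$. ∎

### A.2 Proof of Proposition 2

Fix $x$ and $J$. Let $y_F$ maximize $F(x,\cdot)$ over $\mathcal Y$, and let $y_\tau$ be a barrier maximizer with slack at least $c_0$. Adding the two first-order optimality inequalities and using strong concavity gives $\|y_\tau-y_F\|\le\tau\Lambda/c_0$. Letting $\tau\to0$ yields $f(x,y_F)\le f_J(x)+\epsilon-c_0$. Gradient descent gives $f_J(x)\to f^*(x)$ as $J\to\infty$, so $y_F$ is feasible in (1). ∎

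### A.3 Proof of Lemma 1

The first two terms of $f$ sum to
$$\epsilon\operatorname{smax}\big(\kappa\Psi+\tfrac{\kappa K}2\|x\|^2,\ s+\tfrac{\kappa K}2\|x\|^2\big),$$
so $f$ is convex. The derivative bounds follow from (2).

We have $f\ge\epsilon\kappa(\frac K2\|x\|^2+v)$. Equality holds exactly when $\Psi(x,z)=v(x)$, $\operatorname{smax}(\kappa v(x),s)=\kappa v(x)$ and $\|y\|\le R+2$. These conditions hold for $s=-1$ and a minimizer with $\|z\|\le R$. This identifies $f^*$ and $\mathcal S(x)$.

Every point that is feasible in (1) has $s\le1+\kappa v<2$. The point $(1+\kappa v,0)$ is feasible, because $1+\kappa v\ge3/4$ and $\kappa\Psi(x,0)\le1/4$. It therefore maximizes $F$. This proves (3) and the first part of Assumption 3.

The $y$-gradient of the smax term has norm at most $1$. Hence $\|\nabla_yf\|\le3$ on $\mathcal Y$, and $\langle\nabla_yf,y\rangle\ge1$ when $\|y\|\ge R+3$. For $\Lambda\ge9$, a gradient step does not increase $\|y\|$ in that region, and it moves any other point by less than $1$. So the step stays in $\mathcal Y$. ∎

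## Appendix B. Proof of Theorem 1

### B.1 Proof of Supporting Lemmas

In this subsection constants are absolute, except that $C_j$ depends on $j$. List the nodes as $u_1,\dots,u_T$ in post-order: left subtree, right subtree, then the node itself. Here $T=2^{D+1}-1$ and $u_T=\varnothing$. Let $P^{(i)}$ be $P$ with $a_{u_j}$ replaced by $0$ for all $j>i$, and define $U^{(i)}$ and $\Psi^{(i)}$ accordingly.

**Lemma 2.** There is $L\ge1$ such that the following hold for all $D$, $N$ and $(e_u)$.

1. At each $w$ and in each block $b$, we have $\nabla_bU=p_be_u$ for a single node $u$, with $0\le p_b\le LR_d/8$. If $p_b>0$, then $a_u\le5$.
2. $\|D_w^2U\|\le L/2$, and $\|D_z^jU\|\le C_j$ for all $j\ge0$.
3. If $a_\varnothing\le4$ and all $a_u\ge-11$, then some $p_b$ is at least $c\rho$.
4. $P=P^{(i)}$ on the set where $a_{u_j}<1/2$ for all $j\ge i$.

Parts 1 and 2 also hold for every $U^{(i)}$.

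*Proof.* Fix a point $a$, and follow a path $\pi_0=\varnothing,\pi_1,\dots,\pi_D$ that goes from $u$ to $u0$ if $a_{u0}<5/2$ and to $u1$ otherwise. In the first case $Q_u=P_{u0}$ near $a$. In the second case $P_{u0}$ depends only on $a_{u0}$ near $a$.

Locally, therefore, $P_{\pi_d}=A_d+B_dP_{\pi_{d+1}}$ for $d<D$, and $P_{\pi_D}=A_D$. With $u=\pi_d$, the factor $B_d$ is $1-\theta(a_u)$ or $(1-\theta(a_u))\chi(a_{u0})$. The term $A_d$ depends only on the variables of $u$ and its children, and its derivatives of order $j\ge0$ are at most $C_jR_d^2$. Hence, near $a$,
$$P=\sum_{d=0}^DA_dB_0\cdots B_{d-1}.$$

Only the root and the children of path nodes occur in this expression, which gives at most one node per block. The $d$th summand involves at most $2d+3$ variables, all of depth at most $d+1$. Each variable occurs in at most three of its factors, and $0\le B_i\le1$. So every partial derivative of order $j$ of that summand is at most $C_jR_d^2$.

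For a block of depth $i$ we obtain $p_b\le CR_i^{-1}\sum_{d\ge i-1}R_d^2\le CR_i$. Monotonicity gives $p_b\ge0$, and all four step functions are constant on $[5,\infty)$. This proves part 1.

Given a direction $\xi$, let $\xi_i$ be the sum of the norms of its blocks of depth $i$. Young's convolution inequality gives
$$|D_w^2U[\xi,\xi]|\le C\sum_d\Big(\sum_{i\le d+1}2^{-(d-i)/2}\xi_i\Big)^2\le C\|\xi\|^2.$$
Since $a_u=(|u|+1)\langle z,e_u\rangle$, we also have $\|D_z^jU\|\le C_j\sum_d2^{-d}\big((2d+3)(d+2)\big)^j$. This proves part 2. Freezing variables preserves all these estimates.

For part 3, we show by induction from the leaves that if $a_u\le4$, then $\partial P_u/\partial a_{u'}\ge ch_{|u'|}$ for some $u'$ in the subtree of $u$. By monotonicity, the other terms of the derivative cannot cancel the one we select. If $a_u\in[1,4]$, take $u'=u$ and use $\alpha$. If $a_u<1$, then $\theta(a_u)=0$, and there are three cases.

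- If $u$ is a leaf, or $a_{u0},a_{u1}>4$, take $u'=u$ and use $\beta$.
- If $a_{u0}\le4$, apply the induction hypothesis to $u0$.
- If $a_{u0}>4\ge a_{u1}$, apply it to $u1$, noting that $\chi(a_{u0})=1$.

At the root this gives $p_b\ge ch_d/R_d=c\rho$ for some block.

For part 4, let $j>i$ and $u=u_j$. On the stated set, $a_u$ enters (4) only through $\beta(a_u)$. If $u$ is internal, then $u_{j-1}=u1$. If $u$ is a leaf, write $u=u'10\cdots0$; then $u_{j-1}=u'0$. In both cases $\beta(a_u)$ lies inside a term multiplied by $\chi(a_{u_{j-1}})=0$. ∎

**Lemma 3.** Let $\mathcal X=\{\|x\|\le40\}$. The function (5) satisfies the hypotheses of Lemma 1 with $K=L$, $R=21$ and $A_j=C_j$. It has a unique minimizer $w(x)$ in $w$, the function $v$ is smooth, and for every node $u$,
$$|a_u(w(x))|\le|\langle x,e_u\rangle|/R_{|u|}+1/8.\tag{8}$$
The same statements hold for every $\Psi^{(i)}$. For $\Psi$ itself, no $x$ with $|\langle x,e_\varnothing\rangle|\le1$ is $c_1\rho$-stationary, where $c_1>0$ is absolute, and no boundary point of $\mathcal X$ is a local minimizer.

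*Proof.* The derivative bounds follow from Lemma 2 and the convergence of $\sum_d2^{-d}(d+1)^j$. The function $\Gamma$ is convex. In a direction $(\xi,\xi')$ of the variables $(x,w)$,
$$D^2\Psi\ge L\|\xi-\xi'\|^2-\tfrac L2\|\xi'\|^2\ge-L\|\xi\|^2.$$
This gives the required convexity, and also strong convexity in $w$. So $w(x)$ is unique and smooth, and
$$\nabla v(x)=L(x-w(x))=\nabla(\Gamma-U)(w(x)).\tag{9}$$

In each block, $\nabla_b\Gamma=\tau_bw_b$ with $\tau_b\ge0$. Thus (9) reads $w_b=(Lx_b+p_be_u)/(L+\tau_b)$, and this implies (8).

Taking the inner product of (9) with $w$ and using $\sum_bR_d^2\le3$ gives
$$\langle\nabla\Gamma,w\rangle\le\tfrac L4\|x\|^2+5\sum_bp_bR_d\le402L.$$
The left side is at least $420L$ if $\|z\|\ge21$. Hence $\|z\|<21$ and $\|w(x)\|<32$. In particular,
$$\langle\nabla v(x),x\rangle\ge L\qquad\text{if }\|x\|\ge39.\tag{10}$$
This excludes local minimizers on the boundary.

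Now let $|\langle x,e_\varnothing\rangle|\le1$, so that $a_\varnothing(w(x))\le4$. The block $b$ of $\nabla v(x)$ is $\tau_bw_b-p_be_u$. If $\|w_b\|\ge10R_d$ and $p_b>0$, then $\langle w_b,e_u\rangle\le\|w_b\|/2$. Consequently,
$$\|\tau_bw_b-p_be_u\|\ge\tfrac12\max\{\tau_b\|w_b\|,p_b\}\qquad\text{if }\|w_b\|\ge10R_d\text{ or }\tau_b=0.\tag{11}$$

If some block has $\|w_b\|>11R_d$, then $\tau_b\|w_b\|\ge R_d\ge\rho$, and (11) applies to that block. Otherwise all $|a_u|\le11$, and $\|z\|^2\le121\big(1+2\sum_{d\ge1}(d+1)^{-2}\big)<400$. The last term of $\Gamma$ then vanishes nearby, so (11) applies to every block, and Lemma 2 supplies a block with $p_b\ge c\rho$.

In both cases $\|\nabla v(x)\|\ge c\rho$. If $\|x\|\le39$, test Definition 1 with a unit step along $-\nabla v(x)$. If $\|x\|>39$, test it with $x'=0$ and use (10). By (3), $x$ is not $c_1\rho$-stationary. ∎

### B.2 Proof of Theorem 1

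Take the largest $D$ with $c_12^{-D/2}\ge\sigma$. For small $\sigma$ we have $D\ge1$ and $T-1\ge2^D\ge c_1^2/(2\sigma^2)$. Draw the $e_u$ independently and uniformly from the unit spheres of their blocks, and apply Lemma 1 to (5). The constant $\kappa$ is the same for all these instances.

Say that a query $(x,(s,z))$ *misses* $u$ if $|\langle x,e_u\rangle|\le\rho/8$ and $|\langle w,e_u\rangle|\le\rho/8$, where $w$ corresponds to $z$.

Suppose a query misses every $u_j$ with $j\ge i$. By (8) and part 4 of Lemma 2, $\Psi=\Psi^{(i)}$ near the query and near the minimizer at $x$. Both functions are strongly convex in $w$, so they have the same minimizer and the same minimum for all leader points near $x$. By Lemma 1, the entire answer equals the answer for $\Psi^{(i)}$. It therefore depends only on $e_{u_1},\dots,e_{u_i}$.

Fix the random seed of an algorithm that makes $T-1$ queries, and regard its output, paired with $y=0$, as query number $T$. Consider an auxiliary run in which query $i$ is answered using $\Psi^{(i)}$. In this run, query $i$ is independent of $e_{u_j}$ for $j\ge i$.

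Both $x$ and $w$ have norm at most $40$. A uniform unit vector $e\in\mathbb R^N$ satisfies $\Pr(|\langle x,e\rangle|>t\|x\|)\le2e^{-Nt^2/2}$. So with probability at least $1-4T^2e^{-N\rho^2/C}$, every query $i$ misses all $u_j$ with $j\ge i$. This probability is at least $3/4$ for some $N=O(\rho^{-2}\log(1/\rho))$.

On this event, induction shows that the true run coincides with the auxiliary run. The output misses the root, so by Lemma 3 it is not $\sigma$-stationary. Averaging over the seed and the vectors yields a fixed hard instance. Its dimensions are $n=(2D+1)N$ and $m=n+1$.

For the upper bound, suppose $x$ is not $\sigma$-stationary, and let $x'$ violate Definition 1. By Proposition 1, moving to $x+t(x'-x)$ lowers $\varphi_\epsilon$ by at least $t\sigma-C(\Lambda,\epsilon)t^2$. A suitable $t\in(0,1]$ gives a decrease of $c(\Lambda,\epsilon)\sigma^2$. The oscillation of $\varphi_\epsilon$ is at most $4\Lambda^2$, which bounds the number of steps. ∎

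## Appendix C. Proof of Theorems 2, 3 and 4

### C.1 Proof of a Supporting Lemma

Write $M_\ell h(x)=\min_{x'}\{h(x')+\|x-x'\|^2/(2\eta_\ell^2)\}$.

**Lemma 4.** For $r_0=r_0(n,k,C_0)$ small enough, the following hold for every $D$ and every admissible sequence.

1. $V_1$ is $C^\infty$, and $V_1+2\|x\|^2$ is convex.
2. The derivatives of $V_1$ of orders $0,\dots,k$ are bounded in terms of $n,k,C_0$ and $r_0$ only.
3. The marginal functions $v_\ell=\min_zV_\ell$ satisfy $v_{D+1}=g_{D+1}$ and
$$v_\ell=g_\ell+M_\ell(v_{\ell+1}-g_\ell).\tag{12}$$
The minimizers of $V_1(x,\cdot)$ are exactly the points with $z_\ell=\eta_\ell e_\ell(x^{\ell+1})$, where $x^1=x$ and $x^{\ell+1}$ attains the minimum in (12) at $x^\ell$. They satisfy $\|z\|^2=n\sum_\ell\eta_\ell^2\le1$.

*Proof.* Constants $C$ depend on $n,k,C_0$, but not on $r_0$, $\ell$ or $D$. Note that $\sum_\ell\eta_\ell\to0$ as $r_0\to0$.

*Size and smoothness.* We show by downward induction that $H_\ell$ is smooth and that
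$$|H_\ell|\le r_{\ell-1}^2/2,\qquad\|\nabla_xH_\ell\|\le r_{\ell-1}.\tag{13}$$
Interpolating between the value and Hessian bounds in (6) gives $\|\nabla(g_{\ell+1}-g_\ell)\|\le Cr$. With (13) at level $\ell+1$, this yields $|E_\ell|\le r^2$ and $\|\nabla_xE_\ell\|\le Cr$.

For $a<5$ we have $\|\zeta-x\|\le1.1\,a\eta r$. So the first argument of smax in (7) lies in $[-1,\,0.61a^2+1]$. It follows that $H_\ell/r^2$ equals the first argument for $a<2.9$ and the second for $a>4$. Hence $H_\ell$ is smooth.

Since $a\le C\eta^{-4}$, we have $|H_\ell|\le Cr^2\eta^{-4}=C\eta^2r_{\ell-1}^2$. Since $\zeta$ is locally independent of $x$, we have $\|\nabla_xH_\ell\|\le Cr/\eta=C\eta^2r_{\ell-1}$. This proves (13).

*Convexity.* Let dots denote derivatives along a line in $(x,z)$ with $\dot x=\xi$. We claim that $\ddot V_\ell\ge-K_\ell\|\xi\|^2$, where $K_{D+1}=3$ and $K_\ell=K_{\ell+1}+C\eta_\ell\le4$. By the properties of smax, it suffices to check this for the two branches
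$$O=g_\ell(x)+20r^2(a-3)\quad(a>2),\qquad I=g_\ell(x)+\frac{\|\zeta-x\|^2}{2\eta^2}+E_\ell(x',z_{>\ell})\quad(a<5).$$

Convexity of the norm gives $\ddot a\ge-\eta^{-3}\mu^{-2}\|\xi\|^2$. Therefore $\ddot O\ge-(2+20\eta)\|\xi\|^2\ge-3\|\xi\|^2$.

For $I$, put $\xi'=\operatorname{Re}\dot\zeta$ and $b=\|\dot\zeta-\xi\|$. Since $E_\ell=V_{\ell+1}-g_\ell$, the induction hypothesis gives
$$
\ddot I\ge D^2g_\ell(x)[\xi,\xi]-D^2g_\ell(x')[\xi',\xi']-K_{\ell+1}\|\xi'\|^2+\frac{b^2}{\eta^2}-\Big(\frac{\|\zeta-x\|}{\eta^2}+\|\nabla_xE_\ell\|\Big)\|\ddot\zeta\|.
$$
Differentiating the logarithm gives $\|\ddot\zeta\|\le\|\dot\zeta\|^2/\mu$, so the last term is at most $C\eta(\|\xi\|+b)^2$ in size. Also $\|\xi'-\xi\|\le b$. Since $\|x-x'\|\le6\eta r$, (6) gives $\|D^2g_\ell(x)-D^2g_\ell(x')\|\le C\eta$. Thus
$$\ddot I\ge-(K_{\ell+1}+C\eta)\|\xi\|^2-Cb\|\xi\|+(\eta^{-2}-C)b^2\ge-(K_{\ell+1}+C'\eta)\|\xi\|^2.$$
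This proves part 1.

*Higher derivatives.* Fix $(x,z)$. Put $x^1=x$, and as long as $a<5$ at $(x^\ell,z_\ell)$, let $x^{\ell+1}$ be the corresponding $x'$. Near the fixed point, $x^{\ell+1}/r_\ell$ is a function of $z_\ell$ alone, and its $j$th derivative is at most $C\eta_\ell^{-2-j}\le C\eta_\ell^{-3j}$.

Regard $N_\ell=H_\ell(x^\ell,z_{\ge\ell})/r_\ell^2$ as a function of the original variables. Either $N_\ell=B_\ell$ nearby, or
$$N_\ell=\operatorname{smax}\big(A_\ell+\eta_{\ell+1}^6N_{\ell+1},\,B_\ell\big),$$
where
$$A_\ell=\frac{\|\zeta-x^\ell\|^2}{2\eta^2r^2}+\frac{(g_{\ell+1}-g_\ell)(x^{\ell+1})}{r^2},\qquad B_\ell=20(a-3).$$
The term $B_\ell$ matters only where $a>2$, and we estimate it only there.

Since $\mu_\ell=\eta_\ell r_{\ell-1}$, both $B_\ell$ and the first term of $A_\ell$ have $j$th derivatives at most $C\eta_\ell^{-4j}$ in the variables $(x^\ell/r_{\ell-1},z_\ell)$. By (6), the second term of $A_\ell$ has $j$th derivative at most $C\eta_{\ell+1}^{-3j}\le C\eta_\ell^{-4j}$ in the variable $x^{\ell+1}/r_\ell$. Here we used $\eta_{\ell+1}=\eta_\ell^{1+3\nu}$. For $\ell\ge2$, (2) now gives
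$$\|D^jA_\ell\|,\ \|D^jB_\ell\|\le C\eta_\ell^{-7j}\qquad(1\le j\le k).$$

We claim that $\|D^jN_\ell\|\le\eta_\ell^{-8j}$ for $\ell\ge2$ and $1\le j\le k$. This is clear at a level where the recursion stops. If it holds at level $\ell+1$, then, because $24k\nu<5$,
$$\eta_{\ell+1}^6\|D^jN_{\ell+1}\|\le\eta_\ell^{(6-8j)(1+3\nu)}\le\eta_\ell^{1-8j}.$$
Both arguments of smax then have $j$th derivatives at most $C\eta_\ell^{1-8j}$. By (2), $\|D^jN_\ell\|\le C'\eta_\ell^{1-8j}\le\eta_\ell^{-8j}$, which proves the claim. The remaining level $\ell=1$ involves only scales determined by $r_0$ and $k$. This proves part 2.

*The marginal function.* Let $h=v_{\ell+1}-g_\ell=\min_zE_\ell$, so that $|h|\le r^2$. If $a<5$, then
$$H_\ell\ge\|\zeta-x\|^2/(2\eta^2)+h(x')\ge M_\ell h(x).$$
If $a\ge5$, then $H_\ell\ge40r^2>M_\ell h(x)$. Equality $H_\ell=M_\ell h(x)$ therefore forces $\zeta$ to be real, $x'$ to attain $M_\ell h(x)$, and $z_{>\ell}$ to be optimal at $x'$. In that case $z_\ell=\eta e(x')$.

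Conversely, every $x'$ that attains $M_\ell h(x)$ satisfies $\|x'-x\|\le2\eta r$. For $z_\ell=\eta e(x')$ we then have $a\le2$ and $\zeta=x'$. So equality holds when $z_{>\ell}$ is optimal at $x'$. This proves part 3. ∎

### C.2 Proof of Theorem 2

We choose the $g_\ell$ so as to compensate for the operators $M_\ell$. Let $G_1=g$, and suppose that $\nabla G_\ell$ is $L_\ell$-Lipschitz with $L_\ell\le2$. Let $g_\ell$ be the convolution of $G_\ell$ with a fixed even nonnegative mollifier, scaled to have support radius $r_\ell/2$. The derivative bounds in (6) then hold with some $C_0=C_0(n,k)$.

The difference $h=G_\ell-g_\ell$ satisfies $|h|\le r^2/4$ and $\|\nabla h\|\le r$, and its gradient is $4$-Lipschitz. Define
$$h^+(x')=\max_x\big\{h(x)-\|x-x'\|^2/(2\eta^2)\big\},\qquad G_{\ell+1}=g_\ell+h^+.$$
The maximized function is strongly concave, and $|h^+|\le r^2/4$. We have $h^+(x')+\|x-x'\|^2/(2\eta^2)\ge h(x)$, with equality at $x'=x-\eta^2\nabla h(x)$. Thus $M_\ell h^+=h$, that is,
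$$G_\ell=g_\ell+M_\ell(G_{\ell+1}-g_\ell).\tag{14}$$

The maximizer $p=p(x')$ satisfies $p-x'=\eta^2\nabla h(p)$, and $\nabla h^+(x')=\nabla h(p)$. Hence the map $p-\mathrm{id}$ is bounded by $\eta^2r$ and is $8\eta^2$-Lipschitz. Now
$$\nabla G_{\ell+1}=\nabla G_\ell\circ p+(\nabla g_\ell-\nabla g_\ell\circ p).$$
The derivative of the bracket has norm at most $(C_0/r)\eta^2r+16\eta^2$ almost everywhere. So $L_{\ell+1}\le L_\ell+C\eta_\ell^2$, and all $L_\ell$ stay below $2$ when $r_0$ is small. Moreover, $|g_{\ell+1}-g_\ell|\le r_{\ell+1}^2/4+r_\ell^2/4\le r_\ell^2/2$. The sequence is therefore admissible.

Each $M_\ell$ is nonexpansive in the supremum norm. Comparing (12) with (14), and taking $r_0\le1/e$, we get
$$\sup|v_1-g|\le\sup|g_{D+1}-G_{D+1}|\le r_{D+1}^2\le\exp\big(-(1+3\nu)^D\big).$$
This is at most $\delta$ for $D=\lceil2k\ln\ln(1/\delta)\rceil$. Apply Lemma 1 to $V_1$ with $R=1$ and $K=4$. The resulting instance has $m=2nD+1\le5nk\ln\ln(1/\delta)$ and
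$$\big|\varphi_\epsilon+\tfrac12(1-\kappa g)^2\big|\le\delta,$$
where $\kappa\le1/4$ and $\Lambda$ depend only on $n$ and $k$.

Finally, apply this conclusion to $\psi\circ g$ in place of $g$, where $\psi(t)=(1-\sqrt{1-\kappa t/2})/\kappa$. On $[-1,1]$ we have $|\psi|,|\psi'|\le0.3$ and $|\psi''|\le0.02$. Also $\|\nabla g\|\le2$ by interpolation. So $\psi\circ g$ satisfies the hypotheses on $g$. Since $-\frac12(1-\kappa\psi(g))^2=-\frac12+\frac\kappa4g$, the theorem holds with $c=\kappa/4$. ∎

### C.3 Proof of Theorem 3

Let $E$ be the middle-thirds Cantor set built on $[0,1/3]$. Define $g_*$ by $g_*(0)=0$, with $g_*'=\operatorname{dist}(\cdot,E)$ on $[0,1/3]$ and $g_*'=0$ elsewhere.

Restrict $x$ to the first coordinate axis and treat it as a scalar. Constants depend on $\Lambda,c,\epsilon$, but not on $n$ or $m$. For $x<\tilde x$ in $E$, put $r=\tilde x-x$ and define the error of the trapezoid rule,
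$$\mathcal T(h)=h(\tilde x)-h(x)-\tfrac r2\big(h'(x)+h'(\tilde x)\big).$$
The interval $[x,\tilde x]$ contains a gap of $E$ of length at least $r/3$, so $\mathcal T(g_*)\ge r^2/36$. Proposition 1 and interpolation give $|\varphi_\epsilon'-cg_*'|\le C\sqrt\delta$ on $E$. Therefore, for some $C_1$,
$$\mathcal T(\varphi_\epsilon)\ge cr^2/72\qquad\text{whenever }r\ge C_1\sqrt\delta.\tag{15}$$
We will find a pair for which $\mathcal T(\varphi_\epsilon)$ is smaller than this.

*Step 1: choice of the pair.* For $x\in E$, choose $z(x)\in\mathcal S(x)$. Put $B(x)=\nabla^2_{yy}f(x,z(x))$, and let $\lambda(x)$ be the multiplier from Section A.1.

For a small constant $\theta_0$, let $\theta_j=\theta_0^{(50m)^j}$. One of the $m+1$ intervals $(\theta_{j+1},\theta_j]$, $0\le j\le m$, contains no eigenvalue of $B(x)$. Classify $x$ by the first such $j$ and by whether $\lambda(x)=0$. Some class has outer measure at least $1/(2m+2)$ for the natural probability measure on $E$. Fix this class and write $\theta=\theta_j$.

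Partition $[0,1/3]\times\mathcal Y$ into at most $(1+8\Lambda/\theta^4)^{m+1}\le\theta^{-10m}$ sets of diameter at most $\theta^4$. For one of these sets, the points $x$ of the class with $(x,z(x))$ in it have outer measure at least $\theta^{11m}$. A subset of $E$ of diameter $t$ has outer measure at most $C\sqrt t$. So the class contains points $x<\tilde x$ such that, with $u=(x,z(x))$, $\tilde u=(\tilde x,z(\tilde x))$ and $d=\tilde u-u$,
$$\theta^{23m}\le r\le\|d\|\le\theta^4.\tag{16}$$

*Step 2: $\mathcal T(f^*)\le C\theta r^2$.* Let $H=D^2f(u)$. For a unit vector $e$ and $|t|\le1/2$, consider
$$b(t)=f(\tilde u+te)-f(u+te)-\langle\nabla f(u+te),d\rangle.$$
This is defined by Assumption 3 and is nonnegative by convexity. Also $|b''|\le2\Lambda\theta^4$, and $b(0)\le Cr^2$ by Proposition 1. Evaluating at $t=\pm r/\theta^2$ gives $|b'(0)|\le Cr\theta^2$. Since $e$ is arbitrary,
$$\|\nabla f(\tilde u)-\nabla f(u)-Hd\|\le Cr\theta^2.\tag{17}$$

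The $y$-gradients vanish at $u$ and $\tilde u$, so (17) gives $\|B(x)(z(\tilde x)-z(x))\|\le Cr$. Write $d=d_1+d_2$, where $d_2$ has zero $x$-component and its $y$-component is the projection of $z(\tilde x)-z(x)$ onto the eigenspaces of $B(x)$ with eigenvalue at most $\theta^{50m}$. All other eigenvalues exceed $\theta$, so $\|d_1\|\le Cr/\theta$. The Cauchy–Schwarz inequality for $H\succeq0$, together with (16), gives
$$|H[d_1,d_2]|\le C\theta^{25m}r/\theta\le C\theta r^2.$$
Taking the inner product of the vector in (17) with $d_1$, we obtain
$$\big((f^*)'(\tilde x)-(f^*)'(x)\big)r\ge H[d_1,d_1]-C\theta r^2.$$
The point $u+d_1$ is feasible, its first coordinate is $\tilde x$, and $\|d_1\|^3\le C\theta r^2$. Hence
$$f^*(\tilde x)\le f(u+d_1)\le f^*(x)+(f^*)'(x)r+\tfrac12H[d_1,d_1]+C\theta r^2.$$
The last two inequalities prove the step.

*Step 3: $\mathcal T(\varphi_\epsilon)\le C\theta r^2$.* Let $y,\lambda$ and $\tilde y,\tilde\lambda$ be the maximizers and multipliers at $x$ and $\tilde x$. Adding the strong concavity inequalities of the two Lagrangians gives
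$$\|\tilde y-y\|^2\le Cr\|\tilde y-y\|+\lambda q(x,\tilde y)+\tilde\lambda q(\tilde x,y).$$
If both multipliers vanish, this gives $\|\tilde y-y\|\le Cr$.

Otherwise both are positive, and $q(x,y)=q(\tilde x,\tilde y)=0$. Then $q(x,\tilde y)+q(\tilde x,y)$ is a mixed difference of $f$, of size at most $Cr\|\tilde y-y\|$, and $|q(\tilde x,y)|\le Cr$. It follows that
$$\|\tilde y-y\|^2\le Cr\big(\|\tilde y-y\|+|\tilde\lambda-\lambda|\big).$$
At both points the gradient $\nabla_yF$ equals the multiplier times $\nabla_yf$, and $\|\nabla_yf\|\ge\epsilon/(2\Lambda)$. Subtracting the two equations gives $|\tilde\lambda-\lambda|\le C(r+\|\tilde y-y\|)$. So in either case $\|\tilde y-y\|+|\tilde\lambda-\lambda|\le Cr$.

Apply the trapezoid rule to the function $(x,t,y,\lambda)\mapsto F(x,y)-\lambda(f(x,y)-t-\epsilon)$ on the segment from $(x,f^*(x),y,\lambda)$ to $(\tilde x,f^*(\tilde x),\tilde y,\tilde\lambda)$. Its third derivative is bounded, so the error is $O(r^3)$. The $y$-derivatives vanish at both ends. The $\lambda$-terms vanish as well, since either $\tilde\lambda=\lambda$ or both constraints are active. Using the formula for $\nabla\varphi_\epsilon$ from Section A.1, we get
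$$\mathcal T(\varphi_\epsilon)=\tfrac{\lambda+\tilde\lambda}2\,\mathcal T(f^*)-\tfrac r4(\tilde\lambda-\lambda)\big((f^*)'(\tilde x)-(f^*)'(x)\big)+O(r^3)\le C\theta r^2.$$

*Step 4: conclusion.* Choose $\theta_0$ so that $C\theta_0<c/72$. Then (15) forces $r<C_1\sqrt\delta$, and (16) gives $\theta_m^{23m}<C_1\sqrt\delta$. Taking logarithms twice yields
$$\ln\ln(1/\delta)\le(m+1)\ln(50m)+C.$$
For small $\delta$, this implies the stated bound. ∎

### C.4 Proof of Theorem 4

Constants depend on $n$ and $k$. Fix a $C^\infty$ function $b$ supported in the unit ball, with $\|D^2b\|\le1$ and $-b_0=b(0)\le b\le0$, where $0<b_0\le1/2$. Let $s=C_2\sqrt\gamma\,r$, with $C_2$ chosen below. For small $\gamma$ we have $s\le\min\{r_1,r/100\}$. Choose $D$ with $r_{D+1}<s\le r_D$.

For $\|p\|\le r/4$, the sequence
$$g_1=\dots=g_D=0,\qquad g_{D+1}(x)=s^2b\big((x-p)/s\big)$$
is admissible. By (12),
$$v_1(x)=\min_{x'}\Big\{g_{D+1}(x')+\frac{\|x-x'\|^2}{2\sum_\ell\eta_\ell^2}\Big\}.$$
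Thus $v_1\le0$ and $v_1(p)=-b_0s^2$. If $\|x-p\|>3s$, then $v_1=0$ near $x$, and by Lemma 4 the only minimizer of $V_1(x,\cdot)$ is given by $z_\ell=\eta_\ell e_\ell(x)$.

Apply Lemma 1 on the unit ball to $\Psi=V_1+b_0s^2\|x\|^2/r^2$. Suppose that $\|x-p\|>3s$. If $\|x\|\ge r/2$, moving a distance $r/2$ toward the origin lowers $v$ by at least $b_0s^2/4$. If $\|x\|<r/2$, moving to $p$ lowers it by at least $15b_0s^2/16$. By (3), for $C_2$ large enough, $x$ is not an $(r,\gamma)$-local minimizer.

The point $x^{D+1}$ in the proof of Lemma 4, when it is defined, depends on the query but not on $p$. The answer to a query equals the answer for the instance with $g_{D+1}=0$, unless $x$ or $x^{D+1}$ is within distance $3s$ of $p$.

Draw $p$ uniformly from $M\ge c(r/s)^n$ points of the ball of radius $r/4$ whose mutual distances exceed $6s$. Fix the algorithm's seed and run it on the instance with $g_{D+1}=0$. Each of its $Q$ queries can have a different answer for at most two values of $p$, and its output is within $3s$ of at most one value. Its success probability is therefore at most $(2Q+1)/M$. For small $\gamma$, success probability $1/2$ requires $Q\ge M/8\ge c\gamma^{-n/2}$. ∎
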